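# How Tight Can Cost-Sensitive Bounds on the Macro F-measure Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The macro F-measure scores a multi-class classifier by averaging one F-measure per class. For a single F-measure, Bascol et al. (2019) train cost-sensitive models under several costs, keep the best one, and bound the score of any model in the hypothesis class. We study the smallest gap between model and bound that such a procedure can guarantee for the macro average over $L$ classes. The worst case is over finite hypothesis classes accessed through an exact cost-sensitive learner.

For all class proportions, one class-weighted training leaves a gap of at most an explicit value $\Gamma$, and $K$ adaptive trainings with arbitrary cost matrices cannot guarantee less than $\Gamma-7\sqrt{\ln(3K)/L}$. For balanced classes and $K=e^{\rho L}$ with $\rho>0$, the optimal gap converges, as $L\to\infty$, to a worst-case distortion-rate function of $\rho$. For the balanced $F_1$-measure, the limiting gap is $6-4\sqrt2\approx0.343$ for every subexponential budget and $5\sqrt5-11\approx0.180$ for every budget of at least $e^{3L}$.

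## 1 Introduction

The macro F-measure is a standard score in multi-class classification when every class matters, whatever its size. Each of its terms is a ratio of affine functions of the confusion matrix, but their average is not. Since most learners minimize a linear cost, one usually trains several models under different costs and selects among them.

Earlier work on such reductions falls into two groups. The first treats a single ratio, such as the binary or micro-averaged F-measure. Parambath et al. (2014) search a grid of costs, and Narasimhan et al. (2015) use bisection. Bascol et al. (2019) turn each trained model into an upper bound on the optimum, and their algorithm CONE uses these bounds to choose the next cost. For one ratio and exact subproblems, the best deterministic worst-case error of fractional programming after $K$ calls is $\exp(-K\ln K+O(K))$ (Wang et al., 2027).

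The second group treats general functions of the confusion matrix, with guarantees for concave or ratio-of-linear scores (Narasimhan et al., 2024). Schultheis et al. (2024) apply such a method to macro averages, and recall that maximizing a sum of ratios is NP-hard in general. None of these works determines what a given number of trainings can certify about the macro F-measure.

Bascol et al. argue that retraining under new costs gives tighter bounds and better models than one reweighted training. We ask how far this carries over to the macro average. Our contributions are the following.

- For all class proportions, one training with explicit class weights is minimax optimal, up to $o(1)$, among all procedures that use $e^{o(L)}$ trainings (Theorem 1).
- For balanced classes, we determine the limiting gap at every exponential budget $e^{\rho L}$. A non-adaptive list of costs attains it (Theorem 2).
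- For the balanced $F_1$-measure, the limiting gap starts at $6-4\sqrt2$ and decreases by $\Theta(\sqrt\rho)$. It reaches $5\sqrt5-11$ by $\rho=3$, and no further training lowers it (Proposition 5).

The lower bounds apply separately to the looseness of any valid upper bound and to the loss of the selected model. The second statement concerns procedures that, like CONE, return one of the trained models.

Hiding a good solution from a linear oracle is a known technique. It is used for norm maximization (Brieden et al., 2001) and submodular maximization (Bruggmann and Zenklusen, 2017), and is related to the symmetry gap of Vondrák (2013). Our use of conditional means follows Csiszár (1984), and the covering tools come from rate-distortion theory (Berger, 1971).

Section 2 treats arbitrary class proportions. Section 3 interprets the bounds as a covering problem and solves it for balanced classes. Section 4 evaluates the results, and Section 5 concludes.

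## 2 Theoretical Bounds

### 2.1 Notations

There are $L\ge2$ classes with proportions $P_1\ge\dots\ge P_L>0$. We fix $\beta>0$ and write $b=\beta^2$. Logarithms are natural. Let $\mathcal C$ be the set of confusion matrices, that is, nonnegative $L\times L$ matrices with row sums $P_k$. The *profile* of class $k$ is

$$z_k=(r_k,q_k),\qquad r_k=\frac{C_{kk}}{P_k},\qquad q_k=\frac{\sum_iC_{ik}}{P_k}.$$

It lies in $\mathcal Z=\{(r,q):0\le r\le\min(1,q)\}$, and $\sum_kP_kq_k=1$. The macro F-measure is

$$F(C)=\frac1L\sum_kf(z_k),\qquad f(r,q)=\frac{(1+b)r}{b+q}.$$

A hypothesis class is a finite nonempty set $\mathcal H\subset\mathcal C$, and $F^\star(\mathcal H)=\max_{\mathcal H}F$. All these sets are realized on one distribution. Take instances $(k,\omega)$ with label $k$ and $\omega$ uniform in $[0,1]$, and cut $[0,1]$ into intervals of lengths $C_{kj}/P_k$. A classifier then reveals nothing beyond its matrix.

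Given a cost matrix $A$, the *learner* returns some $C\in\mathcal H$ that minimizes $\langle A,C\rangle$ up to $\varepsilon_1$. We take $\varepsilon_1=0$ unless it appears in a bound. Ties may be broken in any way. *Class weights* are the special case $A_{kj}=w_k\mathbf 1[j\ne k]$.

**Definition 1.** A *wrapper* is a deterministic algorithm that knows $P$ and $\beta$ but not $\mathcal H$. It makes at most $K$ adaptive calls to the learner. It outputs a returned model $\hat C$ and a number $U$, which must satisfy $U\ge F^\star(\mathcal H)$ for every class and learner. The *optimal gap* $\Delta(P,K)$ is the infimum, over wrappers, of the worst-case value of $U-F(\hat C)$.

### 2.2 Linear minorants

Set $u(r)=f(r,r)$, and $\check f(r,q)=r\,f(1,q/r)=(1+b)r^2/(br+q)$, with $\check f=0$ when $r=0$. For $\mu\ge0$, define

$$v(\mu)=\inf_{q\ge1}\,[f(1,q)+\mu q]=\begin{cases}2\sqrt{(1+b)\mu}-b\mu&\text{if }\mu\le\frac1{1+b},\\ 1+\mu&\text{otherwise,}\end{cases}$$

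and $\ell_\mu(r,q)=v(\mu)r-\mu q$.

**Proposition 1.** *For $z=(r,q)\in\mathcal Z$ and $\mu\ge0$,*
$$\ell_\mu(z)\le\check f(z)\le f(z)\le u(r).$$
*The first inequality is an equality for some $\mu\in[0,\frac1{1+b}]$.*

*Proof.* Let $r>0$. Using $q/r$ in the definition of $v$ gives the first inequality, with equality for $\mu=(1+b)/(b+q/r)^2$. The other two follow from $r\le1$ and $r\le q$. If $r=0$, the inequalities are immediate and $\mu=0$ gives equality. ∎

Define

$$\psi(v)=\max_{0\le r\le1}[u(r)-vr],\qquad \Gamma(P)=\min_{\lambda\ge0}\Big[\lambda+\frac1L\sum_k\psi\big(v(\lambda LP_k)\big)\Big].$$

The function $\psi\circ v$ is nonincreasing with values in $[0,1]$. Taking $\lambda=0$ shows that $\Gamma(P)\le1$.

**Proposition 2.** *Let $\lambda$ attain $\Gamma(P)$ and put $v_k=v(\lambda LP_k)$. One training with class weights $w_k=v_k/(LP_k)$ gives a model $\hat C$ and a bound $U\ge F^\star(\mathcal H)$ with $U-F(\hat C)\le\Gamma(P)+\varepsilon_1$.*

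*Proof.* Let $S(C)=\frac1L\sum_kv_kr_k$. The weighted error is a constant minus $S(C)$, so $S(\hat C)\ge\max_{\mathcal H}S-\varepsilon_1$. Proposition 1 and $\sum_kP_kq_k=1$ give

$$S(C)-\lambda\le F(C)\le S(C)+\frac1L\sum_k\psi(v_k).$$

Take $U=S(\hat C)+\varepsilon_1+\frac1L\sum_k\psi(v_k)$. ∎

For classes with $\lambda LP_k\le1/(1+b)$, the weight is $2\sqrt{(1+b)\lambda/(LP_k)}-b\lambda$. It thus follows an inverse square root of the class frequency, whereas the rebalancing baseline follows the inverse frequency. For balanced classes, all the weights are equal.

### 2.3 Hidden models

Both of our lower bounds rest on the following observation.

**Proposition 3.** *Let $\gamma\ge0$, and let $C^\star$ be a random element of $\mathcal C$ on a finite probability space, with $F(C^\star)\ge\tau+\gamma$ always. Suppose that, for every event $E$ with $\Pr(E)\ge1/(3K)$, the matrix $\mathbb E[C^\star\mid E]$ is a convex combination of matrices of $\mathcal C$ with $F\le\tau$. Then $\Delta(P,K)\ge\gamma$.*

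*More precisely, there is a class $\mathcal H_0$ such that every algorithm making $K$ calls, even a randomized one, satisfies the following for a suitable exact learner.*

*(a) If it outputs a returned model, then for some value of $C^\star$ this model is at least $\gamma$ below the optimum of $\mathcal H_0\cup\{C^\star\}$, with probability at least $2/3$.*

*(b) If it outputs a bound $U$ that is always valid, then $U\ge F^\star(\mathcal H_0)+\gamma$ on $\mathcal H_0$.*

*Proof.* Let $\mathcal H_0$ collect the finitely many matrices used in these convex combinations, and fix an exact learner for it. On $\mathcal H_0\cup\{C^\star\}$, give the same answer unless $C^\star$ is strictly cheaper.

For a fixed cost matrix $A$, let $E_A$ be the event that $C^\star$ is strictly cheaper than every element of $\mathcal H_0$. If $\Pr(E_A)\ge1/(3K)$, then $\mathbb E[C^\star\mid E_A]$ is also strictly cheaper than every element of $\mathcal H_0$, while lying in their convex hull. This is impossible, so $\Pr(E_A)<1/(3K)$.

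Fix the random seed, and let $A_1,\dots,A_K$ be the calls made on $\mathcal H_0$. Outside $\bigcup_iE_{A_i}$, and hence with probability at least $2/3$, the run on $\mathcal H_0\cup\{C^\star\}$ is the same. The returned models then have $F\le\tau$, and a valid bound has $U\ge\tau+\gamma$. This proves (b), and averaging over the seed proves (a). ∎

### 2.4 Bounds on the optimal gap

We now build a model that sends almost all of its errors to a few secret classes. Its score is high, but its conditional means spread these errors over many classes.

Let $\kappa=\ln(3K)\ge1$. Take an integer $B$ with $2\le B\le L/2$, and set $n=\lfloor L/B\rfloor-1$. For $g=1,\dots,n$, let $I_g=\{gB+1,\dots,(g+1)B\}$ and $\pi_g=P_{gB+1}$. Class 1 belongs to no group $I_g$.

**Step 1: target profiles**

For $\lambda>0$, let $\bar q_g\ge1$ attain $v(\lambda L\pi_g)$, and let $\bar r_g$ attain $\psi(v(\lambda L\pi_g))$. Both are unique and continuous in $\lambda$. As $\lambda\to0$, we have $\bar q_g\to\infty$ and $\bar r_g\to1$. For large $\lambda$, we have $\bar r_g=0$. We can therefore fix $\lambda$ such that $B\sum_g\pi_g\bar r_g\bar q_g=1$. Then

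$$\frac BL\sum_g\big[u(\bar r_g)-\bar r_gf(1,\bar q_g)\big]=\lambda+\frac BL\sum_g\psi\big(v(\lambda L\pi_g)\big)\ge\Gamma(P)-\frac{2B}L.\tag{1}$$

For the inequality, note that $\pi_g\le P_k$ for $(g-1)B<k\le gB$. These blocks cover all but fewer than $2B$ classes, and $\psi\circ v$ is nonincreasing and at most 1.

Consider the polytope of vectors $x\in[0,1]^n$ satisfying

$$B\sum_g\pi_g\bar q_gx_g=1,\qquad \sum_gf(1,\bar q_g)x_g=\sum_gf(1,\bar q_g)\bar r_g.$$

It contains $\bar r$, so $\bar r=\mathbb E\,x$ for a random vertex $x$. Every vertex has at most two coordinates outside $\{0,1\}$.

**Step 2: models with a low score**

Fix a vertex $x$, and a probability vector $p_g$ on each $I_g$. Let $x^{(k)}=x_g$ for $k\in I_g$, and $x^{(k)}=0$ for ungrouped classes. Put

$$m=\sum_kP_k(1-x^{(k)})>0,\qquad m_g=B\pi_gx_g(\bar q_g-1).$$

Since $\pi_g\ge P_k$ on $I_g$, we have $\sum_gm_g=1-B\sum_g\pi_gx_g\le m$. Define $C(x,p)$ by setting, for $j\in I_g$ and $k\ne j$,

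$$C_{jj}=P_jx_g,\qquad C_{kj}=P_k(1-x^{(k)})\,\frac{m_g\,p_g(j)}{m}.$$

Column 1 receives the remainder of each row, and the other columns are zero. This matrix lies in $\mathcal C$ and is affine in $p$.

For $j\in I_g$, let $y_j=Bp_g(j)$ and $\omega_j=P_j(1-x_g)/m$, so that $\sum_j\omega_j\le1$. Class $j$ has recall $x_g$ and false-positive mass $(1-\omega_j)m_gp_g(j)$. Since $P_j\le\pi_g$, its score is at most $\varphi_g((1-\omega_j)y_j)$, where

$$\varphi_g(y)=f\big(x_g,\;x_g+x_g(\bar q_g-1)y\big)=\frac{\alpha}{1+ay}$$

for some $\alpha\in[0,1]$ and $a\ge0$. By convexity, $\varphi_g((1-\omega_j)y_j)\le\varphi_g(y_j)+\omega_j$. Moreover,

$$\varphi_g(y)-\varphi_g(1)-\varphi_g'(1)(y-1)=\frac{\alpha a^2(y-1)^2}{(1+a)^2(1+ay)}\le\frac{(y-1)^2}{\max(1,y)}\le2(y\ln y-y+1),$$

where the last step is Taylor's formula for $y\ln y$.

The $y_j$ average to 1 on $I_g$, so the linear terms cancel in the sum over the group. With $\mathrm{KL}_g=\sum_jp_g(j)\ln(Bp_g(j))$, we obtain

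$$\sum_{j\in I_g}\varphi_g(y_j)\le B\varphi_g(1)+2B\,\mathrm{KL}_g.$$

If $x_g\in\{0,1\}$, then $\varphi_g(1)=x_gf(1,\bar q_g)$. For the at most two other groups, $\varphi_g(1)\le1$. Class 1 scores at most 1, and the other ungrouped classes score 0. Hence, whenever $\sum_g\mathrm{KL}_g\le\kappa$,

$$F(C(x,p))\le\tau:=\frac BL\sum_g\bar r_gf(1,\bar q_g)+\frac{2+2B+2B\kappa}L.\tag{2}$$

**Step 3: the hidden model**

Draw $J=(J_1,\dots,J_n)$ uniformly in $\prod_gI_g$. Let $C^\star=\mathbb E_x\,C(x,\delta_J)$, where $\delta_J$ consists of the point masses at the $J_g$. Every class of $I_g\setminus\{J_g\}$ has recall $\bar r_g$ and no false positive. Therefore

$$F(C^\star)\ge\frac BL\sum_gu(\bar r_g)-\frac1B.\tag{3}$$

Let $\Pr(E)\ge e^{-\kappa}$, and let $p_g$ be the law of $J_g$ given $E$. Then $\mathbb E[C^\star\mid E]=\mathbb E_x\,C(x,p)$. Subadditivity of entropy gives $\sum_g\mathrm{KL}_g\le n\ln B-\ln|E|\le\kappa$, so (2) applies to each $C(x,p)$. By (1)–(3),

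$$F(C^\star)-\tau\ge\Gamma(P)-\frac1B-\frac{(5+2\kappa)B}L\ge\Gamma(P)-\frac1B-\frac{7\kappa B}L.$$

Set $t=\sqrt{7\kappa/L}$. If $\sqrt7\,t\ge1$, the lower bound stated below is trivial. Otherwise $B=\lceil1/t\rceil$ satisfies $2\le B\le L/2$, and the last two terms sum to at most $2t+t^2\le\sqrt7\,t$. Propositions 2 and 3 now give our first result.

**Theorem 1.** *For all $P$, $\beta>0$ and $K\ge1$,*
$$\Gamma(P)-7\sqrt{\frac{\ln(3K)}L}\;\le\;\Delta(P,K)\;\le\;\Gamma(P).$$
*One class-weighted training achieves the upper bound. The lower bound also holds in the senses (a) and (b) of Proposition 3.*

Improving on one training by $\varepsilon$ in the worst case thus requires $K\ge\frac13e^{\varepsilon^2L/49}$.

## 3 Geometric Interpretation and Exponential Budgets

In this section the classes are balanced: $P_k=1/L$. We identify $C$ with the row-stochastic matrix $R=LC$. Then $r_k$ is a diagonal entry of $R$, $q_k$ is a column sum, and the $q_k$ average to 1.

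### 3.1 Unreachable regions as distortion balls

Define the *distortion* $d(z,\mu)=f(z)-\ell_\mu(z)\ge0$. Given a word $\boldsymbol\mu\in[0,\frac1{1+b}]^L$, charge $v(\mu_k)-\mu_k+\mu_j\ge0$ for predicting $j\ne k$ on class $k$. The total cost is a constant minus $\frac1L\sum_k\ell_{\mu_k}(z_k)$. By Proposition 1, the returned model $\hat C_{\boldsymbol\mu}$ satisfies

$$F(C)\le F(\hat C_{\boldsymbol\mu})+\varepsilon_1+\frac1L\sum_kd(z_k(C),\mu_k)\qquad\text{for all }C\in\mathcal H.\tag{4}$$

Inequality (4) plays the role of a cone of Bascol et al. One training rules out high scores on all profiles close to $\boldsymbol\mu$ in distortion. A global bound is therefore obtained by covering the profiles with distortion balls.

**Definition 2.** A law $\nu$ on $\mathcal Z$ is *admissible* if it has finite support, rational probabilities and $\mathbb E_\nu\,q\le1$. With $I$ denoting mutual information, let

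$$D_\nu(\rho)=\inf\{\mathbb E\,d(Z,M):Z\sim\nu,\ I(Z;M)\le\rho\},\qquad G(\rho)=\sup_{\nu\text{ admissible}}D_\nu(\rho),$$

where $M$ takes finitely many values in $[0,\frac1{1+b}]$.

Each $D_\nu$ is nonincreasing with values in $[0,1]$. It is convex, because mutual information is convex in the channel. Hence $G$ is convex, and so continuous on $(0,\infty)$.

**Theorem 2.** *Fix $\beta>0$, let the classes be balanced, and suppose that $(\ln K)/L\to\rho\in(0,\infty)$ as $L\to\infty$. Then*
$$\Delta(P,K)\longrightarrow G(\rho).$$
*A non-adaptive wrapper attains this limit. The lower bound $G(\rho)-o(1)$ also holds in the senses (a) and (b) of Proposition 3.*

The next two subsections prove the two directions.

### 3.2 A covering algorithm

The *type* of a sequence is its empirical law. We use the type covering lemma (Berger, 1971; Csiszár and Körner, 2011, Chapter 9), in the following form.

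> Fix two finite alphabets, a nonnegative distortion $d$ on their product, and $\eta>0$. For all large $L$, the following holds for every type $\nu$ of length $L$ and every pair $(Z,M)$ with $Z\sim\nu$. There are at most $e^{L(I(Z;M)+\eta)}$ words such that each sequence of type $\nu$ is within average distortion $\mathbb E\,d(Z,M)+\eta$ of one of them.

Fix $0<\rho'<\rho$ and $0<\eta<(\rho-\rho')/3$. Choose $Q\ge2$ such that $1/Q$ and its binary entropy are both at most $\eta$. By uniform continuity, choose a mesh such that rounding $r$, $q$ and $\mu$ down to multiples of it changes $d$ by at most $\eta$ whenever $q\le Q$.

Given $C$, replace $z_k$ by $(0,0)$ if $q_k>Q$, which happens for at most $L/Q$ classes. Round the other profiles down. The resulting sequence lies in a fixed finite alphabet, and its type is admissible.

For this type, some $M$ has $I(Z;M)\le\rho'$ and distortion at most $G(\rho')+\eta$. Rounding $M$ adds at most $\eta$ to the distortion and does not increase the information. The lemma then gives $e^{L(\rho'+\eta)}$ words that cover the type within $G(\rho')+3\eta$.

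Take the union of these lists over the polynomially many types. Add every word obtained by resetting at most $L/Q$ coordinates to 0. For large $L$, the final list has at most $e^{L(\rho'+3\eta)}\le K$ words.

Every $C\in\mathcal C$ is within average distortion $G(\rho')+5\eta$ of this list. Indeed, undoing the rounding costs at most $\eta$. On the classes with $q_k>Q$ we use $\mu_k=0$, where $d=f\le1$, and this costs at most $1/Q\le\eta$.

The wrapper trains once per word, keeps the best model $\hat C$, and outputs $U=F(\hat C)+G(\rho')+5\eta$. This bound is valid by (4). Letting $\eta\to0$ and $\rho'\to\rho$ gives $\limsup\Delta\le G(\rho)$.

### 3.3 Optimality of the covering

A wrapper could adapt its calls and use all $L^2$ costs. We show that neither helps in the limit.

**Step 1: decomposing a matrix with diffuse errors**

Write $\check F(R)=\frac1L\sum_k\check f(z_k(R))$.

**Proposition 4.** *Let $\bar R$ be row-stochastic, with $\bar R_{kj}\le c/L$ whenever $j\ne k$ and $j\ne L$. Then $\bar R$ is a convex combination of row-stochastic matrices with $F\le\check F(\bar R)+O(L^{-1/6})$. The implied constant depends only on $c$ and $\beta$.*

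*Proof.* We may assume that $L$ is large. Extend $F$ to nonnegative matrices through their diagonals and column sums. On $\{0\le r\le q\}$, both partial derivatives of $f$ are bounded by $\Lambda=(1+b)/b$ in absolute value. In the entrywise $\ell_1$ norm, this gives

$$|F(N)-F(N')|\le2\Lambda\|N-N'\|_1/L.\tag{5}$$

*Switching classes on and off.* Let $z_k=(r_k,q_k)$ be the profiles of $\bar R$, and let $\eta=L^{-1/3}$. Call class $k$ *free* if $k<L$ and $\eta\le r_k\le1-\eta$. For the free classes, draw independent Bernoulli variables $x_k$ of mean $r_k$, and put

$$\xi_k=x_k/r_k,\qquad \zeta_k=(1-x_k)/(1-r_k).$$

For the other classes, put $\xi_k=\zeta_k=1$. All these variables have mean 1 and variance at most $1/\eta$. Define

$$N_{kk}=\xi_kr_k,\qquad N_{kj}=\zeta_k\bar R_{kj}\xi_j\quad(j\ne k).$$

Then $\mathbb E\,N=\bar R$. Row $k$ and column $j<L$ of $N$ sum respectively to

$$1+\zeta_k\sum_{j\ne k}\bar R_{kj}(\xi_j-1)\qquad\text{and}\qquad \xi_jq_j+\xi_j\sum_{k\ne j}\bar R_{kj}(\zeta_k-1).$$

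By independence and Cauchy–Schwarz, the second term of each expression has expected absolute value at most $c/\sqrt{L\eta}=cL^{-1/3}$. For the rows we also used $\xi_L=1$.

For a free class, $f(\xi_jz_j)=\xi_j\check f(z_j)$. For any other $j<L$, we have $f(z_j)-\check f(z_j)\le\min(1-r_j,\Lambda r_j)\le\Lambda\eta$, because $\check f\ge rf$. Class $L$ contributes at most $1/L$. Finally, $\frac1L\sum_j(\xi_j-1)\check f(z_j)$ has mean zero and standard deviation at most $L^{-1/3}$. Altogether,

$$\mathbb E\big(F(N)-\check F(\bar R)\big)_+=O(L^{-1/3}).\tag{6}$$

*Repairing the rows.* Scale each row of $N$ whose sum exceeds 1 down to sum 1, and call the result $N'$. Row $k$ of $\bar R-\mathbb E\,N'$ is nonnegative, and its sum is the expected deficit of row $k$ of $N'$. Fill each deficit of $N'$ in proportion to this row.

The result $R$ is row-stochastic and has mean $\bar R$. Also, $\|R-N\|_1$ is the sum of the absolute row errors of $N$. By (5), estimate (6) holds for $R$ as well.

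*Absorbing the exceptions.* By Markov's inequality, the event $\mathcal G=\{F(R)\le\check F(\bar R)+L^{-1/6}\}$ fails with probability $\delta=O(L^{-1/6})$. If $\delta=0$, we are done. Otherwise, with $R''=\mathbb E[R\mid\mathcal G^c]$,

$$\bar R=\mathbb E\big[(1-\delta)R+\delta R''\mid\mathcal G\big].$$

By (5), each matrix in this average has $F\le\check F(\bar R)+L^{-1/6}+4\Lambda\delta$. ∎

**Step 2: hiding a random profile**

Fix $\rho''>\rho$ and an admissible $\nu$ with $D_\nu(\rho'')>0$. The implied constants below depend only on $\nu$ and $\beta$. We have $\bar m:=\mathbb E_\nu(1-r)>0$, since otherwise $\nu$ is the point mass at $(1,1)$ and $D_\nu=0$.

Let $n=L-O(1)$ be the largest integer below $L$ for which $\nu$ is a type of length $n$. Draw $(Z_1,\dots,Z_n)$, with $Z_k=(r_k,q_k)$, uniformly from the set $T$ of sequences of type $\nu$. For distinct $k,j\le n$, set

$$R^\star_{kk}=r_k,\qquad R^\star_{kj}=\frac{(1-r_k)(q_j-r_j)}{n\bar m}.$$

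The remainder of row $k$ goes to column $L$. It is nonnegative because $\sum_j(q_j-r_j)\le n\bar m$. The rows after the $n$-th are those of the identity.

Column $j\le n$ sums to a value in $[q_j-O(1/L),\,q_j]$. Therefore

$$F(R^\star)\ge\mathbb E_\nu f-O(1/L).$$

Let $\Pr(E)\ge1/(3K)$. Draw the sequence conditionally on $E$, and draw an independent uniform index $V\in\{1,\dots,n\}$. Then $Z_V\sim\nu$. We use subadditivity of entropy and the standard bound $\ln|T|\ge nH(\nu)-O(\ln n)$ (Cover and Thomas, 2006). For large $L$, they give

$$I(Z_V;V)=H(\nu)-\frac1n\sum_kH(Z_k\mid E)\le H(\nu)-\frac{\ln|E|}n\le\frac{\ln(3K)+O(\ln n)}n\le\rho''.$$

Let $\bar z_k=\mathbb E[Z_k\mid E]$. By Proposition 1, choose $\mu_k\in[0,\frac1{1+b}]$ with $\ell_{\mu_k}(\bar z_k)=\check f(\bar z_k)$. The variable $M=\mu_V$ satisfies $I(Z_V;M)\le\rho''$. Since each $\ell_\mu$ is linear,

$$\frac1n\sum_k\check f(\bar z_k)=\mathbb E\,\ell_M(Z_V)=\mathbb E_\nu f-\mathbb E\,d(Z_V,M)\le\mathbb E_\nu f-D_\nu(\rho'').$$

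The matrix $\bar R=\mathbb E[R^\star\mid E]$ satisfies the assumption of Proposition 4. Its first $n$ profiles differ from the $\bar z_k$ only in $q$, and only by $O(1/L)$. Since $|\partial_q\check f|\le1$ on $\mathcal Z$, the matrix $\bar R$ is a convex combination of matrices with

$$F\le\mathbb E_\nu f-D_\nu(\rho'')+O(L^{-1/6}).$$

Proposition 3 applies with $\gamma=D_\nu(\rho'')-O(L^{-1/6})$. Taking the supremum over $\nu$ and letting $\rho''\to\rho$ gives $\liminf\Delta\ge G(\rho)$. This completes the proof of Theorem 2. ∎

If $\nu$ is a point mass, then $I(Z_V;V)=0$ whatever the budget. The lower bound then holds for all $K$ simultaneously.

## 4 Evaluation of the Bounds

### 4.1 The balanced $F_1$-measure

**Proposition 5.** *Let $\beta=1$ and let the classes be balanced.*

*(i) $\Gamma=6-4\sqrt2$.*

*(ii) For $0<\rho\le1$, we have $\Gamma-7\sqrt\rho\le G(\rho)\le\Gamma-\sqrt\rho/102$.*

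*(iii) For $\rho\ge3$, we have $G(\rho)=5\sqrt5-11$. Moreover, $\Delta(P,K)\ge5\sqrt5-11-O(L^{-1/6})$ uniformly in $K$.*

*Proof of (i).* Let $a=\sqrt2-1$ and $\lambda_0=a^2=3-2\sqrt2$. Then $v(\lambda_0)=1$ and $\psi(1)=\max_r\frac{r(1-r)}{1+r}=\lambda_0$, so $\Gamma\le2\lambda_0$. Conversely, for every $\lambda$,

$$\lambda+\psi(v(\lambda))\ge u(a)-af(1,1/a)=\frac{2a(1-a)}{1+a}=2\lambda_0.$$

*Proof of (ii).* The lower bound follows from Theorems 1 and 2. For the upper bound, put

$$\chi(z)=\lambda_0-\frac{r(1-q)}{1+q}=\lambda_0-(f(z)-r)\ge0.$$

Every admissible law satisfies $\mathbb E\,d(Z,\lambda_0)\le2\lambda_0-\mathbb E\chi$.

Let $\delta=2\lambda_0^2/3>1/51$. Call $z$ *good* if $\ell_{1/2}(z)-\ell_{\lambda_0}(z)\ge\delta$. Otherwise $r<2\delta+(1-2\lambda_0)q$, and then $\chi(z)\ge\delta$. This is immediate when $q\ge1$. When $q<1$, it follows from

$$\chi(z)\ge\lambda_0-2\delta-(1-2\lambda_0)\lambda_0=\delta.$$

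Let $p$ be the probability that $Z$ is not good. If $p\ge\sqrt\rho$, the constant $M=\lambda_0$ has distortion at most $\Gamma-\delta\sqrt\rho$.

If $p<\sqrt\rho$, let $t=\sqrt\rho/2$. On good profiles, take $M=1/2$ with probability $t$. In all other cases, take $M=\lambda_0$. The information is at most the average divergence of the conditional laws from the law used on good profiles, so

$$I(Z;M)\le p\ln\frac1{1-t}\le2pt\le\rho.$$

The distortion is at most $\Gamma-\delta p-\delta t(1-p)\le\Gamma-\delta t$.

*Proof of (iii).* Let $s_0=(\sqrt5-1)/2$ and $g^\star=2s_0^5=5\sqrt5-11$. At $z_0=(s_0^2,s_0)$, we have $f-\check f=g^\star$. The point mass at $z_0$ is admissible and has $D_\nu\equiv g^\star$. With the remark that ends Section 3.3, this gives both lower bounds.

For the upper bound, let $s=\sqrt{r/(r+q)}$, with $s=0$ if $r=0$. For $r>0$, write $p=r/q$, so that $s^2=p/(1+p)$. The inequality $r(1-r)/(p+r)\le(\sqrt{1+p}-\sqrt p)^2$ gives

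$$f-\check f=\frac{2p\,r(1-r)}{(1+p)(p+r)}\le\frac{2s^2(1-s)}{1+s}=g^\star-\frac{2(s-s_0)^2(s+s_0^3)}{1+s}\le g^\star-2s_0^3(s-s_0)^2.$$

For $0\le\hat s\le s$ and $\mu=2\hat s^4$, we also have

$$\check f-\ell_\mu=\frac{2r(s^2-\hat s^2)^2}{s^2}\le8(s-\hat s)^2.$$

Both final bounds hold trivially when $r=0$.

Given $\nu$, let $\sigma^2=\mathbb E(s-s_0)^2$. If $\sigma=0$, the constant $\hat s=s_0$ suffices. Otherwise take $h=\sigma s_0^{3/2}/2$, $\hat s=h\lfloor s/h\rfloor$ and $M=2\hat s^4$. The distortion is at most $g^\star-2s_0^3\sigma^2+8h^2=g^\star$.

The integer $\lfloor s/h\rfloor$ has standard deviation at most $\sigma/h+1/2<4.62$. An integer variable of variance $\varsigma^2$ has entropy at most $\frac12\ln\big(2\pi e(\varsigma^2+\frac1{12})\big)$ (Cover and Thomas, 2006). Hence $I(Z;M)<3$. ∎

The table summarizes the balanced $F_1$ case.

| Number of trainings | Optimal gap as $L\to\infty$ |
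|---|---|
| $1\le K\le e^{o(L)}$ | $6-4\sqrt2\approx0.343$ |
| $K=e^{\rho L}$, $0<\rho\le1$ | $6-4\sqrt2-\Theta(\sqrt\rho)$ |
| $K\ge e^{3L}$ | $5\sqrt5-11\approx0.180$ |

### 4.2 Long-tailed classes

For all $\mu$, we have $\psi(v(\mu))\ge1-2\sqrt{(1+b)\mu}$. When $\mu\le1/(1+b)$, this follows by taking $r=1$. Otherwise the right side is negative. Minimizing over $\lambda$ gives

$$\Gamma(P)\ge1-\frac{1+b}L\Big(\sum_k\sqrt{P_k}\Big)^2.$$

For Zipf proportions $P_k\propto1/k$, this is at least $1-4(1+b)/\ln L$. By Theorem 1, the gap then tends to 1 for every subexponential budget, so no nontrivial worst-case guarantee survives.

### 4.3 Few classes

The error term of Theorem 1 is too large to be useful at the sizes of Letter (26 classes) and News20 (20 classes), the multi-class datasets of Bascol et al. If the wrapper only uses class weights, a direct example covers these sizes. We take $\beta=1$ and exactly balanced classes.

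Let $a=j/L$ for an integer $j$. For each set $S$ of $j$ classes, let $C_S$ be correct on $S$ and spread all other instances evenly over the labels in $S$. Then $F(C_S)=2a^2/(1+a)$.

Let $C^\star$ have recall $a$ on every class. It sends the errors of class 1 to class 2, and all other errors to class 1. Then $F(C^\star)\ge(1-2/L)\,2a/(1+a)$.

A class-weighted cost depends only on the recalls, and the recalls of $C^\star$ are the average of those of the $C_S$. The learner therefore never has to return $C^\star$, however many calls are made. The gap exceeds $0.29$ for $(L,j)=(26,11)$ and $0.28$ for $(L,j)=(20,8)$. One unweighted training already guarantees a gap below $0.344$.

## 5 Conclusion

For the macro F-measure with many classes, retraining under new costs improves the worst-case gap by a constant only when the number of trainings is exponential in the number of classes. For balanced classes, the limiting trade-off is exactly a distortion-rate function. For balanced $F_1$, it reaches a positive floor at a finite rate.

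Our hard hypothesis classes are unstructured, and we do not claim the same lower bounds for linear separators. Statement (a) of Proposition 3 does not cover procedures that combine several models into a new classifier, although statement (b) still limits the bounds they can certify. We also leave open a closed form for $G$ at intermediate rates, and the exact curve for imbalanced classes.
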